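# Polynomially many hybridizations approximate every phylogenetic network under incomplete lineage sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

A phylogenetic network on $n$ species can contain any number of hybridizations, and each one adds parameters to the network multispecies coalescent. Statistical guarantees for this model have therefore relied on restricting the network, most often to level 1. We prove that the unrestricted model has only polynomial complexity. For every network, whatever its level, size and numerical parameters, there is a network with $\mathrm{poly}(n,1/\varepsilon)$ hybridizations whose entire gene tree distribution is within $\varepsilon$ in total variation. Order $n^2/\log n$ hybridizations can be necessary. The approximation extends to sequence alignments under a molecular clock. As a consequence, penalized maximum likelihood estimates the gene tree distribution of an arbitrary network from polynomially many genes, although the number of possible gene trees is superexponential. For the quartet concordance factors used in the pseudolikelihood, $O(n^2)$ hybridizations suffice at any fixed average accuracy. Finally, we give an inequality that all networks satisfy, which shows that some patterns of gene tree discordance cannot be explained by any amount of hybridization.

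---

The network multispecies coalescent explains discordance among gene trees by reticulation and by incomplete lineage sorting (ILS) [1]. Networks can be fitted under this model by maximum likelihood [2] or, on more taxa, by the quartet pseudolikelihood of Solís-Lemus and Ané [3]. Both scores keep improving as hybridizations are added. Unlike the space of trees, the space of networks on fixed taxa has no largest dimension. Solís-Lemus and Ané argued that its complexity must be limited by some assumption, chose level 1, and selected the number of hybridizations by a slope heuristic.

Later theory has mostly enlarged the class of networks that can be identified from exact probabilities. It covers level-1 networks [4, 5, 6] and a class of galled tree-child networks of any level [7]. For arbitrary networks, features such as the tree of blobs are identifiable [8]. Distinct networks can be indistinguishable without ILS [9], and ILS separates some of them [10]. A recent survey is [11]. These results do not say how rich the unrestricted model is. Each new hybridization might produce substantially new gene tree distributions, until the model is as complex as the set of all distributions on $(2n-3)!!$ trees. In the combinatorial sense networks are indeed universal, since $O(n\log n)$ reticulations suffice to display all trees [12].

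Here we show that the probabilistic model behaves very differently. Every network can be replaced by one of polynomial size that generates almost the same gene trees. A polynomial bound on the number of hybridizations is thus an assumption that can always be made, at a controlled cost. Compactness gives some finite bound for each $n$ and $\varepsilon$, but we know of no earlier quantitative one. We deduce a polynomial bound on the number of genes needed to fit the model, with no condition on the true network.

## Models

### Phylogenetic networks

A *network* $\mathcal N$ on $n\ge2$ taxa is a finite rooted binary directed acyclic graph with labelled leaves. Parallel edges are allowed. Each edge has a length $t_e\in[0,\infty]$ in coalescent units. The two parent edges of each hybrid node have positive inheritance probabilities $\gamma_e$ that sum to 1, and $\gamma_e=1$ on all other edges. We write $h$ for the number of hybrid nodes and $g$ for the number of genes. Non-binary networks are covered by refining them with edges of length 0.

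**Gene trees.** One lineage starts at each leaf and moves toward the root. Lineages choose parent edges independently according to the $\gamma_e$. Each pair of lineages in the same edge merges at rate 1. Those that reach the root finish coalescing in an ancestral population of infinite length. We write $P_{\mathcal N}$ for the distribution of the rooted gene tree topology, and $d$ for total variation distance. Several individuals from one species can be treated as separate leaves, in which case $n$ counts individuals.

Gene tree probabilities are polynomials in the $\gamma_e$ and $e^{-t_e}$. Lengths $0$ and $\infty$ can therefore be replaced by positive finite lengths with an arbitrarily small change in $P_{\mathcal N}$. The *concordance factor* (CF) of a quartet $ab|cd$ is the probability that the unrooted gene tree displays it. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

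### Network estimation procedure

For each $h\ge0$ put $\nu=2(n+h)$ and $Q=\nu^3g$. Let $\mathcal G_h$ be the finite set of networks with $h$ hybridizations whose lengths lie in $\{0,1/Q,2/Q,\dots,Q\}$ and whose inheritance probabilities are multiples of $1/Q$. Given independent gene trees $G_1,\dots,G_g$, let $\widehat{\mathcal N}$ maximize
$$\sum_{i=1}^g\log P_{\mathcal N}(G_i)-34\,\nu\log(\nu g) \tag{1}$$
over all $h\ge 0$ and all $\mathcal N\in\mathcal G_h$. The user supplies no bound on $h$ or on the level.

## Results

### Approximation of arbitrary networks

**Theorem 1.** *For every network $\mathcal N$ on $n$ taxa and every $\varepsilon\in(0,1)$, there is a network $\mathcal N'$ on the same taxa with*
$$h(\mathcal N')\le C\,n^{52}\varepsilon^{-19}\qquad\text{and}\qquad d(P_{\mathcal N},P_{\mathcal N'})\le\varepsilon .$$
*Conversely, for all large $n$, some network on $n$ taxa is at distance more than $1/10$ from every network with at most $c\,n^2/\log n$ hybridizations.*

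The bound does not depend on any feature of $\mathcal N$. It applies to all functions of the gene tree at once, including unrooted trees and CFs. Binary tree-child networks have fewer than $n$ hybridizations, so by the converse they cannot approximate all networks.

**Outline of the proof.** One cannot simply sample some gene trees and mix them, because networks cannot imitate arbitrary mixtures (Theorem 5). Instead we sample many independent routes from the leaves to the root and mark places where two routes meet. Lineages that follow these routes, switching at random at each mark, define a new network. Its gene tree distribution is an unbiased estimate of $P_{\mathcal N}$ (S1 Text, Section A).

Two difficulties remain. First, two routes may meet arbitrarily often. We show that edges can be shortened so that routes meet only polynomially often, with little effect on gene trees (Section B). Second, polynomially many routes must approximate superexponentially many probabilities simultaneously. We pass each lineage to a fresh group of routes after every coalescence. Given the other groups, any one group can then produce only polynomially many gene trees. An entropy inequality shows that the gene tree is almost independent of the sampled routes (Section C).

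**Sequence data.** The result is not an artifact of discarding branch lengths. A *dated* network has node ages that do not decrease toward the root, with leaves at age 0 and the root at age $\tau$. The coalescent length of each edge may be spread over its time span in any way, and the population above the root has a fixed size. Sites evolve independently along the dated gene tree under a fixed continuous-time Markov chain whose exit rates are at most 1.

**Theorem 2.** *For loci of $\ell$ sites, every dated network has a dated approximation with at most $(2n\ell(1+\tau)/\varepsilon)^{C}$ hybridizations whose distribution of alignments is within $\varepsilon$ in total variation.*

### Estimation without assumptions on the network

**Theorem 3.** *Let $g\ge2$ gene trees be drawn independently from any distribution $P$. For every network $\mathcal N$, with $h$ hybridizations,*
$$\mathbb E\,d(P,P_{\widehat{\mathcal N}})^2\le C\log\big((n+h)g\big)\left(n\,d(P,P_{\mathcal N})+\frac{n+h}{g}\right). \tag{2}$$
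*If $P$ is generated by a network, then whatever that network is,*
$$\mathbb E\,d(P,P_{\widehat{\mathcal N}})^2\le C\,n^4g^{-1/20}\log g. \tag{3}$$

Thus $\mathrm{poly}(n,1/\varepsilon)$ genes give accuracy $\varepsilon$ uniformly over all networks. For an arbitrary distribution on trees, order $(2n-3)!!$ genes are needed even at a small fixed accuracy. When the true network is small, (2) shows that the same estimator attains the parametric rate up to a logarithm.

### Quartet concordance factors

For the input of the pseudolikelihood, the bound is much smaller.

**Theorem 4.** *For every network on $n\ge4$ taxa and every $\varepsilon\in(0,1)$, there is a network with at most $Cn^2\varepsilon^{-7}$ hybridizations whose CFs differ from the original ones by at most $\varepsilon$ on average over all $3\binom n4$ quartets.*

### Discordance that no network explains

A rooted subtree prune and regraft (SPR) move detaches a clade and reattaches it on another edge or above the root.

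**Theorem 5.** *Let $f$ be a function on rooted gene trees that changes by at most 1 under any SPR move. Under every network on $n$ taxa,*
$$\operatorname{Var}f(G)\le\frac{n-1}{2}.$$

Examples of such functions are the SPR distance to a fixed tree and the parsimony score of a fixed character. An equal mixture of two trees at SPR distance $\Delta$ gives variance $\Delta^2/4$ for the distance to one of them. If $\Delta>\sqrt{2n-2}$, this mixture is not even a limit of network distributions. For 24 taxa, $\Delta=7$ is enough. The theorem is a probabilistic counterpart of the fact that the trees displayed by a network are connected by SPR moves [13].

## Discussion

**What is estimated.** Theorem 3 concerns the distribution of gene trees, not the network topology. The approximating network may look very different from the original, and it uses very short and very long edges. Theorem 1 also limits what can be learned about topology. With $\varepsilon=1/(100g)$, it shows that a sample of $g$ gene trees from any network is within $0.01$, in total variation, of a sample from a network of size polynomial in $n$ and $g$.

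**Size of the bounds.** The exponents in Theorem 1 are far too large to guide a data analysis, and we have not optimized them. The true order in $n$ lies between $n^2/\log n$ and $n^{52}$. We also give no efficient algorithm for maximizing (1).

**Origins of the methods.** Carrying lineages on independent particles follows the lookdown construction [14]. Exchanging two paths where they meet goes back to Karlin and McGregor [15]. Our weighting by first-meeting probabilities is related to capacity estimates for Markov chains [16]. The sampled network resembles a fixed pedigree [17]. The entropy step is a form of soft covering from information theory [18, 19], and the passage to (2) uses the method of Barron and Cover [20].

# S1 Text: Supplementary Material

## A. Networks built from sampled routes

### A.1 Particles and marks

The *gene forest* is the collection of lineages that reach the root, with their subtrees. The gene tree is obtained from it by a random step that does not depend on the network. It therefore suffices to compare distributions of forests. By continuity we assume that $\mathcal N$ has finite lengths.

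List the edges so that each comes after all edges below it. Lay them end to end, each directed upward, to fill an interval $[0,\Lambda)$. We call its points *times*. A *route* from a leaf is a random path to the root, chosen according to the $\gamma_e$. It *passes* time $s$ if it contains the edge on which $s$ lies. Given that a route passes $s$, its parts before and after $s$ are independent, and the later part does not depend on the starting leaf.

Consider finitely many *particles*, each with a source leaf and an independent route from that leaf. Give each pair of particles an independent Poisson process of rate 1 on $[0,\Lambda)$. The points of this process that both routes pass are the *marks* of the pair. Let $\sigma_{uv}$ be the first mark of particles $u,v$, or $\infty$ if there is none. The routes and marks form the *configuration* $X$.

Place lineages on distinct particles and go through the marks in time order. If both particles at a mark carry lineages, these merge. The lineage now present at the mark, if any, continues on one of the two particles. A *rule* makes this choice using only the sequence of particle pairs at the marks so far.

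Label each lineage by its smallest leaf. Under the *stay rule*, a lineage never changes particle on its own, and the product of a merger stays on the particle that carried the smaller label. With one lineage from each leaf, this produces the gene forest of $\mathcal N$: lineages choose parents independently, and each pair in a common edge merges at rate 1.

To *swap* at a mark of $u,v$ is to exchange their routes above the current edge, and to exchange the names $u,v$ in all later marks.

**Lemma 1.** *Swapping at the $r$th mark, on any event determined by the particle pairs of the first $r$ marks, preserves the distribution of $X$.*

*Proof.* Let $n_e$ be the number of routes containing $e$. With respect to counting measure on routes and particle pairs, and Lebesgue measure on mark times, $X$ has density
$$\prod_e\gamma_e^{\,n_e}\exp\Big(-t_e\binom{n_e}{2}\Big).$$
The conditional swap is an involution that preserves every $n_e$ and all mark times. ∎

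### A.2 The diagram

The *diagram* $D$ of $X$ has a start node for each particle, a node for each mark, numbered in time order, and a top node. Each particle draws a chain of *segments* from its start node through its marks to the top. We then forget which particle drew each segment. Swaps do not change $D$. Each mark has two incoming and two outgoing segments.

In the *walk on $D$*, lineages follow segments, merge when they reach the same mark, and leave each mark by a fair coin toss.

**Lemma 2.** *Fix the starting particles of the lineages. Under every rule, the conditional distribution of the forest given $D$ is that of the walk on $D$. In particular, if there is one lineage from each leaf, every rule produces the gene forest distribution of $\mathcal N$.*

*Proof.* Take independent fair coins $\xi_1,\xi_2,\dots$, and swap successively at each mark $r$ with $\xi_r=1$. By Lemma 1 the result $X^\xi$ has the distribution of $X$, and it has the same diagram.

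Fix $X$ and run the rule on $X^\xi$. The particle that the rule selects at mark $r$ depends only on $X$ and $\xi_1,\dots,\xi_{r-1}$. The coin $\xi_r$ decides which outgoing segment that particle draws. The lineages therefore perform the walk on $D$, whose distribution depends on $X$ only through $D$. This proves the first claim. For the second, average over $D$ and compare with the stay rule. ∎

Suppose $M$ particles are designated from each leaf. Define a network $\mathcal N_D$ as follows.

- Each leaf chooses uniformly among the start nodes of its designated particles. This uses $M-1$ hybrid nodes.
- Each mark becomes an edge of infinite length. The two incoming segments join at its lower end. Its upper end is a hybrid node with $\gamma=1/2$ on each outgoing segment.
- The segments that reach the top are joined by a binary tree, whose root is the root of the network.
- All edges other than marks have length 0.

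Delete edges that lie above no leaf, and suppress non-root nodes of degree 2. The gene forest of $\mathcal N_D$ is the forest of the walk on $D$, started from independent uniform designated particles. If $X$ has $Z$ marks, then
$$h(\mathcal N_D)\le nM+Z. \tag{4}$$

## B. Shortening the edges

Let $\mu_e$ be the probability that a route from a uniformly chosen leaf contains $e$. Define the *overlap* of the network as $\sum_e t_e\mu_e^2$. If the overlap is at most $K$ and there are $m$ particles from each leaf, summing over pairs gives
$$\mathbb EZ\le\tfrac12(nm)^2K. \tag{5}$$

**Lemma 3.** *Let $K\ge1$ and let $L\ge1$ be an integer. The edges of $\mathcal N$ can be shortened to give a network $\mathcal N^\circ$ of overlap at most $K$, whose gene forest distribution is within*
$$\frac{n^2L}{2K}+\frac{2n^3}{\sqrt L}$$
*of the original. For $n\ge4$, its CFs differ from the original ones by at most $8L/K+128/\sqrt L$ on average.*

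*Proof.* In Steps 1 and 2, particles have independent uniform source leaves.

**Step 1: thinning the marks.** Write $\mu(s)=\mu_e$ for $s$ on $e$. For two particles, let $p(s)$ be the probability that they have no mark before $s$, given that both pass $s$. Their first mark $\sigma$ has density $\mu(s)^2p(s)$ on $[0,\Lambda)$. Put
$$\lambda(s)=\min\{1,Kp(s)\},\qquad t_e^\circ=\int_e\lambda(s)\,ds .$$
The overlap of $\mathcal N^\circ$ is $\int\lambda\mu^2\le K\int p\mu^2\le K$. Keeping each mark at time $s$ independently with probability $\lambda(s)$ gives the marks for $\mathcal N^\circ$, up to a change of time within edges.

Let $\sigma'$ be the first kept mark, and fix $t\le\Lambda$. Let $w(s)$ be the probability of no kept mark in $(s,t]$, given that both particles pass $s$. By conditional independence of past and future, and because $p(1-\lambda)\le\lambda/K$,
$$\Pr(\sigma\le t<\sigma')=\int_0^t\mu^2p\,(1-\lambda)\,w\,ds\le\frac1K\int_0^t\mu^2\lambda\,w\,ds\le\frac1K. \tag{6}$$
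The last inequality holds because $\mu^2\lambda w$ is the density of the last kept mark in $[0,t]$.

**Step 2: three particles rarely meet in quick succession.** Let $I=(a,b]$ satisfy $\Pr(\sigma\in I)\le\delta$. For particles $1,2,3$ and the original marks, we claim that
$$E=\{\sigma_{12}\in I,\ \sigma_{13}\in I,\ \sigma_{12}<\min(\sigma_{13},\sigma_{23})\}$$
satisfies
$$\Pr(E)\le2\delta^{3/2}. \tag{7}$$
Let $\omega_1$ be the route of particle 1, and put $\Phi(\omega_1,s)=\Pr(a<\sigma_{12}\le s\mid\omega_1)$. This is continuous and nondecreasing in $s$, and it depends on $\omega_1$ only up to time $s$.

First consider the part of $E$ on which $\Phi(\omega_1,\sigma_{12})\le\sqrt\delta$. Given $\omega_1$, the event $\{\sigma_{12}\in I,\ \Phi(\omega_1,\sigma_{12})\le\sqrt\delta\}$ has probability at most $\sqrt\delta$ and is independent of $\sigma_{13}$. This part therefore has probability at most $\sqrt\delta\cdot\delta$.

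On the rest of $E$, swap at the first mark of the system, which is $\sigma_{12}$. The new configuration satisfies $\Phi(\omega_1,b)>\sqrt\delta$ and $\sigma_{23}\in I$. These two events are independent. The first has probability at most $\sqrt\delta$ by Markov's inequality, and the second at most $\delta$. Lemma 1 bounds this part by $\delta^{3/2}$, which proves (7).

**Step 3: coupling the forests.** Since $\sigma$ has a density, we can choose $0=s_0\le\dots\le s_L=\Lambda$ such that each $I_l=(s_{l-1},s_l]$ has $\Pr(\sigma\in I_l)\le1/L$.

Now take one particle from each leaf. Call a pair *bad* if $\sigma_{ij}\le s_l<\sigma'_{ij}$ for some $l$. Call an ordered triple *bad* if the event $E$ holds for it in some $I_l$. Summing over all choices of sources, (6) and (7) give
$$\mathbb E\,\#\{\text{bad pairs}\}\le\frac{n^2L}{2K},\qquad \mathbb E\,\#\{\text{bad triples}\}\le\frac{2n^3}{\sqrt L}.$$

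Suppose nothing is bad. Run the stay rule twice, once with all marks and once with the kept marks. Assume inductively that the runs agree at time $s_{l-1}$. Any two occupied particles have had no mark so far, since otherwise their lineages would have merged. As no pair is bad, the occupied pairs with a mark in $I_l$ are the same in both runs. These pairs are disjoint. Indeed, if two of them shared a particle, the two earliest first marks among the three particles would form a bad triple. Both runs thus merge exactly these pairs, and they agree at $s_l$. This proves the first bound.

For a set of four taxa, only its own pairs and triples matter. A given pair lies in a fraction $12/(n(n-1))$ of the 4-taxon sets, and a given triple in a fraction $24/(n(n-1)(n-2))$. Averaging gives the second bound. ∎

## C. Polynomially many routes suffice

In this section all particles move in $\mathcal N^\circ$, whose overlap is at most $K$.

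### C.1 The relay rule

Fix an integer $k\ge1$. The *small system* has $2n-1$ *blocks* of particles. There are $n$ leaf blocks, the $i$th consisting of one particle, named $i$, from leaf $i$. There are also relay blocks $R_2,\dots,R_n$, each consisting of $k$ particles from every leaf. Each leaf is thus the source of at most $nk$ particles.

Every lineage has a *home* block. The lineage of leaf $i$ starts on particle $i$, and its home is that leaf block. When lineages with labels $i<j$ merge, their product has label $i$ and home $R_j$. A label disappears only once, so distinct lineages have distinct homes.

The product initially stays on the particle that carried label $i$, and it is said to be *waiting*. At the first mark between that particle and a particle of $R_j$, it *transfers* to the latter and stops waiting. The block $R_j$ is empty until then. Lineages change particles in no other way. A *jam* is a merger involving a waiting lineage.

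**Lemma 4.** *The probability of a jam is at most $n^2/k$.*

*Proof.* Go through the marks in order and swap at every transfer. In the resulting configuration $\widetilde X$, the lineage with label $i$ always stays on particle $i$. The particles of $R_j$ keep their names up to the transfer into $R_j$. Hence whether mark $r$ is a transfer is determined by the first $r$ marks of the partly swapped configuration. By Lemma 1, $\widetilde X$ has the distribution of $X$.

Suppose a waiting lineage with label $i$ and home $R_j$ merges. In $\widetilde X$ it was created at $\sigma_{ij}$ and merges at $\sigma_{il}$ for some leaf particle $l$. These are first marks because the particles involved have been occupied since time 0. Particle $i$ has no mark with $R_j$ between these two times.

List in time order the first marks of particle $i$ with those leaf particles and particles of $R_j$ whose source is not $i$. The jam implies the event $E_{ij}$ that, in this list, $\sigma_{ij}$ is immediately followed by a mark with another leaf particle. The probability of $E_{ij}$ is unchanged if we replace $R_j$ by $R_2$, so for fixed $i$ we may use one list for all $j$.

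This list has at most $(n-1)(k+1)$ entries. The $k+1$ particles from each source are exchangeable. Condition on the list up to renaming particles within sources. Any two consecutive entries then both involve leaf particles with probability at most $(k+1)^{-2}$. Therefore $\sum_j\Pr(E_{ij})\le(n-1)/(k+1)$. Summing over $i$ completes the proof. ∎

The next lemma is the reason for using relays.

**Lemma 5.** *Fix a block $B$, and fix the marks that do not involve $B$. Let $Z_B$ be their number. Over all configurations with these marks and no jam, at most $(2n-1)(Z_B+1)$ different forests occur.*

*Proof.* Without a jam, each lineage is on its home block when it merges. Let $x$ be the lineage with home $B$, let $y$ be the lineage it merges with, and let $xy$ be their product. Let $z$ be the mark at which $xy$ merges. Some of these may not exist.

Only $x$ and the waiting lineage $xy$ can ever be on $B$. At $z$, both $xy$ and its partner are on their own homes, so $z$ does not involve $B$. There are at most $2n-1$ possibilities for the home of $y$ and $Z_B+1$ for $z$, counting nonexistence in each case. We show that these two pieces of information determine the forest.

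Replay the relay rule using only the marks that do not involve $B$. Set aside $x$ and $y$ as soon as they are created, recognizing them by their homes. Just before $z$, one of its two particles is occupied. Put $xy$ on the other, and continue with the rule. If $z$ does not exist, add $xy$ to the final forest, or add $x$ if there is an $x$ but no $y$.

By induction over the marks, every lineage other than $x,y,xy$ has the same history in the replay as in the true run. Such a lineage never lies on $B$, never transfers to $B$, and never merges with a lineage on $B$. The omitted marks therefore do not affect it. The lineages set aside can affect it only by merging with it, and this happens only at $z$. The replay thus returns the true forest. ∎

### C.2 The forest is almost independent of the routes

The *large system* contains $M$ copies of every block, with marks between all pairs of its particles. Let $D$ be its diagram. For each leaf, designate the $M$ copies of its leaf particle, and form $\mathcal N_D$.

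**Lemma 6.** *The total variation distance between the gene forest distributions of $\mathcal N_D$ and $\mathcal N^\circ$ has expectation at most*
$$\sqrt{\frac{2n^6k^2K}{M}}+\frac{2n^2}{k}.$$

*Proof.* For each block $B$, choose a copy $J_B$ uniformly and independently of everything else. The chosen copies form a small system. Run the relay rule on it, ignoring all other particles, and call the forest $F$. Given the choices $J$, this is a rule for the large system. By Lemma 2, $F$ has the forest distribution of $\mathcal N^\circ$, and its conditional distribution given $D$ is that of $\mathcal N_D$. Let $F^*=F$ if there is no jam, and let $F^*$ be a special symbol otherwise.

Order the blocks. Let $Y_B$ consist of the routes in all copies of $B$, together with the Poisson processes of the pairs having one particle in a copy of $B$ and the other in a copy of $B$ or of an earlier block. The $Y_B$ are independent, and $Y=(Y_B)$ determines $D$. Write $Y_{-B}$ and $J_{-B}$ for all coordinates other than $B$. The chain rule for mutual information, together with the independence of $Y_B$ from $(Y_{-B},J_{-B})$, gives
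$$I(Y;F^*)=\sum_BI(Y_B;F^*\mid Y_{<B})\le\sum_BI(Y_B;F^*\mid Y_{-B},J_{-B}). \tag{8}$$

Fix $Y_{-B}$ and $J_{-B}$. This determines the marks among the other chosen copies. Let $Z_B$ be their number. Let $F_a^*$ be the outcome when $J_B=a$. The variables $F_1^*,\dots,F_M^*$ depend on disjoint independent parts of $Y_B$, so they are conditionally independent. By Lemma 5 they all lie in one set of size at most $2n(Z_B+1)$.

Given $Y_B$ as well, the distribution of $F^*$ is the empirical distribution $\hat p$ of $F_1^*,\dots,F_M^*$. Put $\bar p=\mathbb E\hat p$. Independence gives $\operatorname{Var}\hat p(x)\le\bar p(x)/M$ for each outcome $x$. The conditional mutual information is therefore
$$\mathbb E\,\mathrm{KL}(\hat p\,\|\,\bar p)\le\sum_{x:\,\bar p(x)>0}\frac{\operatorname{Var}\hat p(x)}{\bar p(x)}\le\frac{2n(Z_B+1)}{M}.$$
By (5), $\mathbb EZ_B\le n^4k^2K/2$. Substituting in (8) gives
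$$I(Y;F^*)\le 4n^6k^2K/M.$$

By Pinsker's and Jensen's inequalities, the conditional distribution of $F^*$ given $Y$ is at expected distance at most $\sqrt{I(Y;F^*)/2}$ from its unconditional distribution. By convexity, the same holds given $D$. Replacing $F^*$ by $F$ in both distributions adds at most twice the probability of a jam. Lemma 4 completes the proof. ∎

### C.3 The upper bound in Theorem 1

Choose
$$L=\Big\lceil\frac{256n^6}{\varepsilon^2}\Big\rceil,\quad K=\frac{4n^2L}{\varepsilon},\quad k=\Big\lceil\frac{24n^2}{\varepsilon}\Big\rceil,\quad M=\Big\lceil\frac{288n^6k^2K}{\varepsilon^2}\Big\rceil .$$
The error in Lemma 3 is at most $\varepsilon/4$. The expected error in Lemma 6 is at most $\varepsilon/6$. By (5), the expected number of marks in the large system is at most $(n^2kM)^2K/2$.

By Markov's inequality, with probability at least $1/3$ neither of the last two quantities exceeds three times its bound. For such a diagram, $d(P_{\mathcal N},P_{\mathcal N_D})\le3\varepsilon/4$. The remaining $\varepsilon/4$ covers the initial passage to finite lengths. We have $K=O(n^8\varepsilon^{-3})$, $k=O(n^2\varepsilon^{-1})$ and $M=O(n^{18}\varepsilon^{-7})$. Hence (4) gives $h(\mathcal N_D)=O(n^{52}\varepsilon^{-19})$. ∎

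### C.4 Proof of Theorem 2

Divide $[0,\tau]$ into $m$ equal epochs. Subdivide the edges so that each lies in one epoch, and list them epoch by epoch in Section A.1. Record in the forest the epoch of each merger. The proof above applies to these labelled forests with three changes.

1. The diagram records the epoch of each mark, which swaps preserve. In $\mathcal N_D$, both ends of a mark receive the youngest age of its epoch. The nodes that distribute each leaf receive age 0, and the tree joining the top segments receives age $\tau$.
2. In Lemma 3, take $L\ge m$ and add the epoch boundaries to the points $s_l$. This at most doubles the error bound, and coupled mergers then fall in the same epoch.
3. In Lemma 5, also specify the epoch of the merger of $x$ and $y$. This multiplies the count by at most $m$.

Thus $\mathrm{poly}(n,m,1/\varepsilon)$ hybridizations approximate the labelled forest within $\varepsilon/2$. When the labelled forests agree, use the same coalescences above the root. The two gene trees then have the same topology, and corresponding branch lengths differ by at most $\tau/m$. Their alignments can be coupled to differ with probability at most $2n\ell\tau/m$. Take $m=1+\lceil4n\ell\tau/\varepsilon\rceil$. ∎

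## D. Estimation and the lower bound

### D.1 Counting and rounding

A network with $h$ hybridizations has fewer than $\nu=2(n+h)$ nodes and at most $2\nu$ numerical parameters. There are at most $\nu^{2\nu}$ topologies. In $\mathcal G_h$, each parameter takes at most $Q^2+1\le\nu^7g^2$ values. Hence
$$\log|\mathcal G_h|\le16\,\nu\log(\nu g). \tag{9}$$

Changing one inheritance probability or one length by at most $1/Q$ changes the gene tree distribution by at most $n^2/(2Q)$, by coupling. Reducing a length greater than $Q$ to $Q$ changes it by at most $\binom n2e^{-Q}\le n^2/(2Q)$. Every network with $h$ hybridizations is therefore within $\nu n^2/Q\le1/(4g)$ of a member of $\mathcal G_h$.

### D.2 Proof of Theorem 3

Index the candidate networks by $\theta$, and put $\pi(\theta)=17\nu\log(\nu g)$. By (9), $\sum_\theta e^{-\pi(\theta)}\le1$. Let $\rho_\theta=\sum_T\sqrt{P(T)P_\theta(T)}$. The random variable
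$$S=\sum_{\theta:\,\rho_\theta>0}e^{-\pi(\theta)}\rho_\theta^{-g}\prod_{i=1}^g\sqrt{\frac{P_\theta(G_i)}{P(G_i)}}$$
has mean at most 1, so $\mathbb E\log S\le0$. Keep only the term of the maximizer $\hat\theta$ of (1), and compare its score with that of any fixed candidate $\theta$. This gives
$$\mathbb E[-2\log\rho_{\hat\theta}]\le\mathrm{KL}(P\,\|\,P_\theta)+2\pi(\theta)/g .$$
Since $d(P,P_{\hat\theta})^2\le1-\rho_{\hat\theta}^2\le-2\log\rho_{\hat\theta}$, it remains to choose $\theta$.

Given $\mathcal N$ with $h$ hybridizations, use the values of $\nu$ and $Q$ for $h+n$. Immediately above each leaf, add a hybrid edge with probability $1/Q$ that leads to the root through edges of length 0. Round the other parameters as in D.1. The resulting $\theta\in\mathcal G_{h+n}$ has $d(P_{\mathcal N},P_\theta)\le1/g$.

With probability $Q^{-n}$, all lineages take the new edges and reach the root unmerged. Every gene tree therefore has $P_\theta$-probability at least $q_0=(n^2Q)^{-n}$.

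For $q\ge q_0$, the quantity $p\log(p/q)-p+q$ is at most $q-p$ when $p\le q$. It is at most $(p-q)\log(1/q_0)$ when $q<p\le1$. Summing over trees,
$$\mathrm{KL}(P\,\|\,P_\theta)\le\big(1+n\log(n^2Q)\big)\big(d(P,P_{\mathcal N})+1/g\big).$$
This proves (2).

For (3), the bound is trivial if $g\le n^{51}$. Otherwise apply Theorem 1 with $\varepsilon=(n^{51}/g)^{1/20}$. It supplies a network within $\varepsilon$ of $P$ that has $h\le Cn\varepsilon g$. By (2), the risk is at most $Cn\varepsilon\log g\le Cn^4g^{-1/20}\log g$. ∎

### D.3 The lower bound in Theorem 1

Place $m=2\lfloor n/4\rfloor$ *anchor* taxa on a fixed tree with infinite edge lengths. Give each other taxon $x$ a set $S_x$ of $m/2$ anchors. Using edges of length 0, let the lineage of $x$ enter the bottom of the pendant edge of a uniformly chosen anchor in $S_x$. The gene tree reveals this choice: the smallest clade containing $x$ and an anchor contains exactly one anchor, the chosen one.

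There are at least $2^m/(m+1)$ sets of $m/2$ anchors. At most $2^{0.82m}$ of them have symmetric difference less than $m/4$ with a given set. For large $m$, greedy selection therefore gives $2^{cm}$ sets whose uniform distributions are pairwise at distance at least $1/4$. Letting each $S_x$ range over this family gives $2^{cn^2}$ gene tree distributions that are pairwise at distance at least $1/4$.

Suppose each is within $1/10$ of a network with at most $H$ hybridizations. Round these networks as in D.1 with $g=100$. The rounded networks are distinct, because $2(1/10+1/400)<1/4$. By (9), $cn^2\le C(n+H)\log(n+H)$. For large $n$ this forces $H\ge cn^2/\log n$. ∎

## E. Quartet concordance factors

**Lemma 7.** *In a network with finite lengths, take $M$ particles from each leaf and designate them all. Consider an event determined by the gene forest or gene tree on a set $S$ of taxa. Its probability under $\mathcal N_D$ differs from its original probability by at most $\sqrt{|S|/(4M)}$ in expectation.*

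*Proof.* Choose one particle for each taxon in $S$ and run the stay rule. Take the conditional probability of the event given the resulting forest. Let $U$ be the average of these numbers over all $M^{|S|}$ choices.

By Lemma 2, $\mathbb EU$ is the original probability, and $\mathbb E[U\mid D]$ is the probability under $\mathcal N_D$. Two terms of $U$ are independent unless their choices share a particle. This occurs for at most a fraction $|S|/M$ of the pairs of terms. Each term lies in $[0,1]$, so $\operatorname{Var}U\le|S|/(4M)$. Conditioning on $D$ does not increase the variance. ∎

**Proof of Theorem 4.** Apply Lemma 3 with $L$ a sufficiently large multiple of $\varepsilon^{-2}$, and then $K$ a sufficiently large multiple of $L/\varepsilon$. This makes the average CF error at most $\varepsilon/4$.

Apply Lemma 7 to $\mathcal N^\circ$ with $|S|=4$ and $M=\lceil36/\varepsilon^2\rceil$. The additional average error has expectation at most $\varepsilon/6$. By (5), $\mathbb EZ\le n^2M^2K/2=O(n^2\varepsilon^{-7})$. Markov's inequality and (4) give the required network, as in C.3. ∎

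## F. An inequality for all networks

**Proof of Theorem 5.** We first reduce to displayed trees. Adding a long finite edge above the root does not change $P_{\mathcal N}$, and it makes the gene forest a single tree with probability arbitrarily close to 1. By Lemma 7, this forest distribution is a limit of forest distributions of networks $\mathcal N_D$.

In $\mathcal N_D$, at most one lineage visits each hybrid node. If several lineages reach the top, join them according to the binary tree that joins the top segments. The resulting tree is the one displayed when every hybrid node independently chooses a parent. Thus $P_{\mathcal N}$ is a limit of distributions of displayed trees, and it suffices to prove the inequality for these.

List the hybrid nodes from the leaves upward, and let $\xi_r$ be the choice at node $r$. For any function $\phi$ of the displayed tree $G$, put
$$\Delta_r\phi=\mathbb E[\phi\mid\xi_1,\dots,\xi_r]-\mathbb E[\phi\mid\xi_1,\dots,\xi_{r-1}].$$
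Let $A_r$ be the set of taxa whose paths pass through node $r$. It is determined by $\xi_1,\dots,\xi_{r-1}$. If $A_r$ is empty or contains all taxa, then $\Delta_rf=0$. Otherwise $A_r$ is a clade of $G$, and the restrictions of $G$ to $A_r$ and to its complement do not depend on $\xi_r$.

Fix a nonempty proper set $A$ of taxa. Trees that have $A$ as a clade, and that have the same restrictions to $A$ and to its complement, differ by at most one SPR move. On each such class, $f$ takes values in an interval of length at most 1. Define $f_A$ on the class as $f$ minus the midpoint of this interval. Put $f_A=0$ when $A$ is not a clade. Then
$$\mathbb Ef_A^2\le\tfrac14\Pr(A\text{ is a clade of }G).$$
On the event $A_r=A$, the difference $f-f_A$ does not depend on $\xi_r$, so $\Delta_rf=\Delta_rf_A$. Orthogonality of martingale increments now gives
$$\operatorname{Var}f=\sum_A\sum_r\mathbb E\big[\mathbf 1_{\{A_r=A\}}(\Delta_rf_A)^2\big]\le\sum_A\mathbb Ef_A^2\le\frac{2n-2}{4},$$
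because every rooted binary tree has $2n-2$ nonempty proper clades. ∎
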